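# SUBLINEAR-DIMENSION CONVERGENCE OF DECENTRALIZED DIFFUSION MODELS VIA LOSS-CURVE ROUTING

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized diffusion models divide the data among experts and use a router to choose between them. Their known worst-case convergence rates are no better than those of a single network. We prove that decentralization gives a polynomial speedup in the worst case over all data laws with a finite second moment. Our construction, *loss-curve routing*, cuts the noise range into $n$ stages. In each stage it groups examples by how steeply their own denoising loss changes, and the label drawn by the router selects both an expert and a step size. For $n$ up to about $d^{1/3}$, a model with $\widetilde O(n)$ experts then samples with $\widetilde O(d/n)$ network calls in expectation, and its error is at most a constant multiple of its learning error. In particular, $\widetilde O(d^{2/3})$ calls suffice, whereas every sampler using a single score network needs $\widetilde\Omega(d)$ calls at the same score accuracy. With ordinary DDPM updates, the same partitions reduce the step count from $\widetilde O(d/\varepsilon)$ to $\widetilde O(d^{5/6}/\varepsilon)$. The proof shows that conditioning on $O(\log d)$ classes per stage makes abrupt changes of the posterior predictable.

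## 1 Introduction

A diffusion model produces a sample by calling a denoising network at a sequence of noise levels. A decentralized model replaces that network by experts trained on different parts of the data, together with a router (McAllister et al., 2025). Experts may also specialize in ranges of noise (Balaji et al., 2022). One motivation is that each part of the data should be easier to generate than the whole.

Convergence theory has not confirmed this for general data. In dimension $d$, DDPM has a total variation (TV) discretization error $\widetilde O(d/N)$ after $N$ steps (Li & Yan, 2025). Anonymous (2027) proves this rate for the posterior-variance sampler and transfers it to routed experts by averaging classwise estimates. The resulting worst-case bound is the same with and without experts. Tang et al. (2026) prove Wasserstein convergence for routed ODE samplers, also without a speedup.

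For a single, or *monolithic*, network, the linear dependence on $d$ is now understood. Chen et al. (2026b) and Wang & Zhang (2026) attain the $\sqrt d$ call count of the lower bound of Xun & Price (2026), but require polynomially more accurate scores. They also prove that this price is unavoidable. If the sampling error must be comparable to the score error, every monolithic sampler needs $\widetilde\Omega(d)$ calls.

This raises a basic question: *can dividing the data make sampling polynomially faster, without asking more accuracy of the denoisers?*

We show that it can. The monolithic lower bounds use *critical windows* (Li & Chen, 2024), in which the denoiser jumps during a very short interval. The noisy state gives almost no warning of a jump, so the sampler must take small steps throughout. Given the clean example, however, the time of the jump is nearly deterministic: it is where that example's denoising loss falls. A router can therefore decide in advance whether the sample will jump during the next stage, and small steps are needed only if it will. The main difficulty is to exclude false alarms, in which the posterior briefly jumps toward some other point.

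**Our contributions.**

- **A speedup linear in the number of experts.** Theorem 3.1 samples with $\widetilde O(d/n)$ calls using $\widetilde O(n)$ experts. Each call evaluates one expert or one router. Corollary 3.2 deduces a polynomial separation from all monolithic samplers.
- **A sublinear rate for DDPM updates.** Theorem 3.3 divides the step count of Anonymous (2027) by $\sqrt n$. Theorem 3.4 separately shows that labels on partially noised data bring the count of Theorem 3.1 down to $\widetilde O(\sqrt d)$.
- **A regularity theorem for arbitrary data.** Theorem 4.1 gives explicit partitions whose labels bound the motion of the class denoiser with high probability. It needs no smoothness, bounded support or cluster structure.

**Table 1: Network calls for sampling error $\varepsilon$.** Logarithmic factors are omitted. In the last three rows, calls are counted in expectation, and the $n$ routers have total excess cross-entropy $O(\varepsilon^2)$.

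| Analysis / sampler | Denoisers | Calls | Score error allowed |
|---|---|---|---|
| Li & Yan (2025); Anonymous (2027), DDPM | one; any fixed partition | $d/\varepsilon$ | $\varepsilon$ |
| Chen et al. (2026a) | one | $d$ | $\varepsilon$ |
| Chen et al. (2026b); Wang & Zhang (2026), optimal | one | $\sqrt d+d/n$ | $\varepsilon/\sqrt n$ |
| **Theorem 3.1** | $n\le d^{1/3}$ | $d/n$ | $\varepsilon$ |
| **Theorem 3.3**, DDPM | $n\le d^{1/3}$ | $d/(\varepsilon\sqrt n)$ | $\varepsilon$ |
| **Theorem 3.4**, labels on noised data | $n\le d^{1/2}$ | $d/n$ | $\varepsilon$ |

Section 3 states the guarantees, Section 4 proves the regularity theorem, and Section 5 analyzes the samplers. Appendix C identifies the borrowed ingredients and the limits of the results.

## 2 Preliminaries

Throughout, $C$ is an absolute constant that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $\|A\|_\ell=(\mathbb E|A|^\ell)^{1/\ell}$. We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{\mathrm{KL}}$ and $\mathrm{Hel}^2\le2\,\mathrm{TV}$.

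### 2.1 Diffusion models and reverse kernels

**Assumption 2.1 (Data and endpoints).** The data law $\mu$ on $\mathbb R^d$ has a finite second moment. The initial and final signal-to-noise ratios (SNRs) satisfy $0<t_0<t_n$ and $H=\log(t_n/t_0)\ge1$.

We use SNR as time, so generation runs forward. Let $Y\sim\mu$, let $B$ be an independent Brownian motion, and put
$$X_t=tY+B_t,\qquad Z_t=B_t/\sqrt t,\qquad p_t=\mathrm{Law}(X_t).$$
Up to the factor $\alpha/\sigma^2$, this is the usual state $\alpha Y+\sigma Z$ at $t=\alpha^2/\sigma^2$. Let $m_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of $Y$ given $X_t=x$. The standard filtering equations, with $W$ a Brownian motion, are
$$dX_t=m_t(X_t)\,dt+dW_t,\qquad d\,m_t(X_t)=\Sigma_t(X_t)\,dW_t. \tag{1}$$
In these coordinates, the posterior-variance DDPM update from $t$ to $t+\Delta$ is
$$x\longmapsto x+\Delta\,m_t(x)+\sqrt\Delta\,G,\qquad G\sim\mathcal N(0,I_d). \tag{2}$$

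### 2.2 Staged decentralized models

Put $s=H/n$, $t_i=t_0e^{is}$ and $u_i=\log t_i$ for $i\in\mathbb Z$. Stage $i\in\{0,\dots,n-1\}$ is the interval $[t_i,t_{i+1}]$. It has its own partition of the data, given by a label $J_i=J_i(Y)$ with priors $\pi_{ij}=\mathbb P(J_i=j)$. Its exact experts and router are
$$m^{ij}_t(x)=\mathbb E[Y\mid X_t=x,\,J_i=j],\qquad a_i(j\mid x)=\mathbb P(J_i=j\mid X_{t_i}=x).$$
Equation (1) holds within each class. The learned versions $\hat m^{ij}_t$ and $\hat a_i$ are Borel functions.

**Error budgets.** The sampler starts from a law $\nu$. Define
$$\varepsilon_{\rm init}^2=\mathrm{KL}(p_{t_0}\|\nu),\qquad \varepsilon_{\rm route}^2=\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}\big(a_i(\cdot\mid X_{t_i})\,\|\,\hat a_i(\cdot\mid X_{t_i})\big),$$
$$e_{ij}(t)^2=\mathbb E\big[\,|\hat m^{ij}_t(X_t)-m^{ij}_t(X_t)|^2\ \big|\ J_i=j\big].$$
The last two are the excess population losses of the routers and experts. The quantity $t\,e_{ij}(t)^2$ is the usual normalized squared score error. For $\nu=\mathcal N(0,t_0I_d)$, convexity gives $\varepsilon_{\rm init}^2\le t_0\,\mathbb E|Y|^2/2$.

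## 3 Call Complexity and the Separation from Monolithic Models

Fix $\varepsilon\in(0,1]$ and put $\ell=6\log(2dH/\varepsilon)$. We assume
$$H\le n\le H\,(d/\ell)^{1/3},\qquad\text{equivalently}\qquad s\le1,\quad s^3d\ge\ell. \tag{3}$$

**The partitions.** The *loss curve* of an example $y$ records its noise-prediction loss under the monolithic denoiser, averaged over each stage:
$$\bar S_k(y)=\frac1s\int_{t_k}^{t_{k+1}}\mathbb E\,|y-m_t(ty+B_t)|^2\,dt .$$
Measure its variation near stage $i$ by
$$\lambda_i(y)=\min\Big\{d,\ \ sd+\sum_{k\in\mathbb Z}2^{-|k-i|}\,|\bar S_k(y)-\bar S_{k+1}(y)|\Big\}. \tag{4}$$
Set $J_i=\lceil\log_2(\lambda_i(Y)/(sd))\rceil$ and $\Lambda_i=2^{J_i}sd$. Each stage has at most $2+\log_2(n/H)$ classes, so there are at most $n(2+\log_2(n/H))$ experts in all.

**The samplers.** At the start of stage $i$, in state $x$, draw $j\sim\hat a_i(\cdot\mid x)$ and put $\Lambda=2^jsd$. Cross the stage in $M_i$ steps using only expert $(i,j)$, in one of two ways. Below, $C_0$ is the absolute constant of Theorem 4.1.

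*Corrected sampler.* Let $\tilde m_t$ be the projection of $\hat m^{ij}_t$ onto the ball with center $\hat m^{ij}_{t_i}(x)$ and radius $r=(eC_0\Lambda/t_i)^{1/2}$. Simulate $dX=\tilde m_t(X)\,dt+dW$ on $M_i=\lceil700\,C_0\ell s\Lambda\rceil$ equal intervals, using the rejection step of Lemma A.1. For this sampler, put
$$N=\frac{\ell H^2d}{n},\qquad \varepsilon_{\rm net}^2=\sum_{i,j}\pi_{ij}\int_{t_i}^{t_{i+1}}\big(e_{ij}(t)^2+e_{ij}(t_i)^2\big)\,dt .$$

*DDPM sampler.* Apply (2) with $\hat m^{ij}$ on $M_i=\lceil s\Lambda\sqrt n/\varepsilon\rceil$ equal log-SNR steps. For this sampler, put
$$N=\frac{H^2d}{\varepsilon\sqrt n},\qquad \varepsilon_{\rm net}^2=\sum_{i,j}\pi_{ij}\sum_{[t,\,t+\Delta]}\Delta\,e_{ij}(t)^2,$$
where the inner sum runs over the steps of class $(i,j)$.

Either sampler stops and returns $0$ if the next stage would bring its total above $N/\varepsilon^2$ steps. Let $q$ denote the output law.

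**Theorem 3.1 (Linear speedup from experts).** *Under Assumption 2.1 and (3), suppose that $\varepsilon_{\rm init}^2+\varepsilon_{\rm net}^2+\varepsilon_{\rm route}^2\le\varepsilon^2$. Then the corrected sampler satisfies*
$$\mathrm{Hel}(p_{t_n},q)\le C\varepsilon,\qquad \mathbb E[\text{expert and router calls}]\le C\,\ell H^2\,\frac dn .$$

For comparison, we recall Chen et al. (2026b, Theorem 1.2(i)). Let $\mathbb E|Y|^2\le d$, let the target be $\mu_\delta=\mu*\mathcal N(0,\delta I_d)$ with $\delta\le1$, and let one network satisfy $t\,\mathbb E|\hat m_t-m_t|^2\le\varepsilon_{\rm sc}^2$ for all $t\le1/\delta$. Suppose $0<\eta\le1$ and $\varepsilon_{\rm sc}\le\sqrt\eta/10$. Then any sampler that guarantees Hellinger error $\varepsilon_{\rm sc}/\sqrt\eta$ on all such inputs makes $\Omega(\eta d)$ expected calls in the worst case.

**Corollary 3.2 (Polynomial separation).** *Let $\mathbb E|Y|^2\le d$, $\delta\le1$ and $H=\log(d/(\delta\varepsilon_{\rm sc}^2))\ge1$. Assume that $\sqrt H\varepsilon_{\rm sc}$ and $H/d$ are below a small absolute constant. There is a staged model with $O(Hd^{1/3}\log d)$ experts with the following property. If*
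$$t\sum_j\pi_{ij}e_{ij}(t)^2\le\varepsilon_{\rm sc}^2\quad\text{throughout every stage},\qquad \varepsilon_{\rm route}^2\le H\varepsilon_{\rm sc}^2,$$
*then $O(H^{7/3}d^{2/3})$ expected calls sample $\mu_\delta$ with Hellinger error $C\sqrt H\varepsilon_{\rm sc}$. Every monolithic sampler with this error guarantee needs $\Omega(d/H)$ expected calls in the worst case.*

*Proof.* Take $t_0=\varepsilon_{\rm sc}^2/d$, $t_n=1/\delta$, $\nu=\mathcal N(0,t_0I_d)$ and $\varepsilon^2=5H\varepsilon_{\rm sc}^2$. Then $\varepsilon_{\rm init}^2\le\varepsilon_{\rm sc}^2$, $\varepsilon_{\rm net}^2\le3H\varepsilon_{\rm sc}^2$ and $\ell\le CH$. Apply Theorem 3.1 with $n=\lfloor H(d/\ell)^{1/3}\rfloor$ and divide the output by $t_n$. For the last claim, take $\eta=1/(C^2H)$ in the quoted lower bound. ∎

**Theorem 3.3 (DDPM in a sublinear number of steps).** *Under Assumption 2.1 and (3), suppose that $\varepsilon_{\rm init}^2+\varepsilon_{\rm net}^2+\varepsilon_{\rm route}^2\le\varepsilon^2$. Then the DDPM sampler satisfies*
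$$\mathrm{Hel}(p_{t_n},q)\le C\varepsilon,\qquad \mathbb E[\text{expert and router calls}]\le C\,\frac{H^2d}{\varepsilon\sqrt n}.$$
*At the largest admissible $n$, the count is $O(H^{3/2}\ell^{1/6}d^{5/6}/\varepsilon)$.*

The corresponding count in Anonymous (2027, Theorem 3.2) is of order $H^2d/\varepsilon$, for any number of experts.

**Theorem 3.4 (Labels on noised data).** *Replace (3) by $H\le n\le H(d/\ell)^{1/2}$. There are labels $J_i$, with the same range but depending on $(Y,X_{t_{i+2}})$, for which Theorem 3.1 holds. Here $m^{ij}_t(x)$ is replaced by $x/t+\nabla\log p^{ij}_t(x)$, where $p^{ij}_t$ is the density of $X_t$ given $J_i=j$. At the largest admissible $n$, the expected call count is $O(H\ell^{3/2}\sqrt d)$.*

## 4 Regularity of Loss-Curve Classes

Within stage $i$, write $m^J_t$ and $\Sigma^J_t$ for the mean and covariance of $Y$ given $(X_t,J_i)$.

**Theorem 4.1 (Labels bound the motion of the denoiser).** *Under (3), there is an absolute constant $C_0$ such that*
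$$\sum_{i=0}^{n-1}\mathbb E\Lambda_i\le C_0Hd, \tag{5}$$
*and, for every $i$ and all $t_i\le t\le t'\le t_{i+2}$,*
$$\Big\|\frac{t\,|m^J_{t'}-m^J_t|^2}{\Lambda_i}\Big\|_\ell\le C_0,\qquad \Big\|\frac{t\,\|\Sigma^J_t\|_F}{\Lambda_i}\Big\|_\ell\le C_0. \tag{6}$$

A first-moment bound on these increments follows from (1) without any partition. The content of (6) is its high moment: each ratio exceeds $eC_0$ with probability at most $e^{-\ell}$.

We first trap distances between posterior samples between two slopes of the information density. We then show that concentrated distances give a stable denoiser, and that a stable denoiser in turn gives concentrated slopes.

For random variables, write $A\preceq A'$ if $\|(A-A')_+\|_\ell\le Csd$. We chain this relation only a bounded number of times. Sections 4.1 and 4.2 use only $s\le1$ and $s^2d\ge\ell$.

### 4.1 Posterior distances lie between information slopes

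For $y,z\in\mathbb R^d$ and $t=e^u$, define
$$E_u(y')=\sqrt t\,\langle z,y'-y\rangle-\tfrac t2|y'-y|^2,\qquad \imath(u)=-\log\int e^{E_u}\,d\mu .$$
The posterior at the observation $ty+\sqrt t\,z$ is $e^{E_u+\imath(u)}\mu$. Holding $(y,z)$ fixed, put
$$S(u,u')=\frac{2\,(\imath(u')-\imath(u))}{u'-u},\qquad S_k=S_k(y,z)=S(u_k,u_{k+1}).$$
Unless indicated otherwise, these are evaluated at $(Y,Z)$, where $Z\sim\mathcal N(0,I_d)$ is independent of $Y$.

**Lemma 4.2.** *Let $X=tY+\sqrt tZ$. Let $\mathcal G\supseteq\sigma(X)$ satisfy $\mathrm{Law}(Y\mid\mathcal G)=\mathrm{Law}(Y\mid X)$, and let $J$ be any random variable with at most $e^\ell$ values. Draw $Y'$ from $\mathrm{Law}(Y\mid\mathcal G,J)$ using fresh randomness, and put $R=\frac t2|Y-Y'|^2$. Then $\|R\|_\ell\le Cd$, and for $s\le|u'-u|\le3s$,*
$$S(u,u')\preceq R\quad\text{if }u'>u,\qquad\qquad R\preceq S(u,u')\quad\text{if }u'<u .$$
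*The same conclusions hold with $\|\cdot\|_{2\ell}$ in place of $\|\cdot\|_\ell$.*

*Proof.* The pair $(Y',X)$ has the law of $(Y,X)$. Hence $Z'=Z-\sqrt t\,(Y'-Y)$ is standard Gaussian. Since $\ell\le d$, Gaussian moment bounds give
$$\|R\|_{2\ell}=\tfrac12\big\||Z-Z'|^2\big\|_{2\ell}\le Cd,\qquad \big\||Z|^2-|Z'|^2\big\|_{2\ell}\le C\sqrt{d\ell}.$$
Expanding $|Z'|^2$ gives $\sqrt t\,\langle Z,Y'-Y\rangle=R+\frac12(|Z|^2-|Z'|^2)$. With $a=e^{(u'-u)/2}$, it follows that
$$V:=E_{u'}(Y')-E_u(Y')+\imath(u')-\imath(u)=\frac{u'-u}2S(u,u')-a(a-1)R+\frac{a-1}2\big(|Z|^2-|Z'|^2\big).$$

For fixed $(Y,Z)$, the function $e^V$ is a ratio of two posterior densities. It therefore integrates to one under $\mathrm{Law}(Y\mid X)$. Let $\alpha$ be the conditional probability, given $\mathcal G$, of the realized value of $J$. Then
$$\mathrm{Law}(Y\mid\mathcal G,J)\le\alpha^{-1}\,\mathrm{Law}(Y\mid X),\qquad \mathbb E\,\alpha^{-1}\le e^\ell. \tag{7}$$
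Thus $\mathbb E[\alpha e^V]\le1$. Cauchy–Schwarz gives $\mathbb Ee^{V/2}\le e^{\ell/2}$, so $\|V_+\|_{2\ell}\le C\ell$.

Finally, $a(a-1)=(u'-u)/2+O(s^2)$. Dividing the identity for $V$ by $|u'-u|/2$ bounds the required positive part in $\|\cdot\|_{2\ell}$ by $C(\ell/s+sd+\sqrt{d\ell})\le Csd$. ∎

Let $R_k$ denote the distance in Lemma 4.2 at level $u_k$, for the same $(Y,Z)$ and a constant label. If $u\in[u_i,u_{i+2}]$, the lemma gives
$$R\preceq S(u_{i-1},u)\preceq R_{i-1}\preceq S_{i-2},\qquad S_{i+3}\preceq R_{i+3}\preceq S(u,u_{i+3})\preceq R.$$
Hence, for every admissible label,
$$S_{i+3}\preceq R\preceq S_{i-2}\qquad(t_i\le t\le t_{i+2}). \tag{8}$$

Similarly, $R_{k+1}\preceq S_k\preceq R_k$. This gives $\|S_k\|_\ell\le Cd$ and $S_{k+1}\preceq S_k$. In particular, $\mathbb E|S_k-S_{k+1}|\le\mathbb E(S_k-S_{k+1})+Csd$. Telescoping over any $n$ consecutive indices yields
$$\sum_k\mathbb E|S_k-S_{k+1}|\le Cd+Cnsd\le CHd. \tag{9}$$

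The slopes average to the loss curve. Write $m,\Sigma$ for the posterior moments at $ty+\sqrt tz$. Differentiation gives
$$2\,\imath'(u)=t|m-y|^2+t\operatorname{tr}\Sigma-\sqrt t\,\langle z,m-y\rangle .$$
Since $D_zm=\sqrt t\,\Sigma$, Gaussian integration by parts cancels the last two terms in expectation over $z$. All terms are integrable because $\sqrt t\,(Y'-Y)=Z-Z'$. Therefore
$$\mathbb E[S_k\mid Y]=\bar S_k(Y). \tag{10}$$
Since $\Lambda_i\le2\lambda_i$, equations (4), (9), (10) and Jensen's inequality prove (5).

### 4.2 Concentrated distances give a stable denoiser

The next lemma allows a latent variable $\omega$ that includes $Y$ as a component. In this section $\omega=Y$, and Appendix B uses a larger one. A *replica pair at $t$* consists of two conditionally independent draws from $\mathrm{Law}(\omega\mid X_t,J)$.

**Lemma 4.3.** *Let $I\subseteq[t_i,t_{i+2}]$, and suppose that $\omega\to X_{t'}\to X_t$ is a Markov chain for $t\le t'$ in $I$. Let $J$ be a function of $\omega$, and let $\Lambda\ge sd$ be a function of $J$. Suppose that one function $c$ satisfies*
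$$\Big\|\frac{\frac t2|Y-Y'|^2-c(\omega)}{\Lambda}\Big\|_\ell\le K$$
*for a replica pair $(\omega,\omega')$ at every $t\in I$. Then, for $t\le t'$ in $I$, both norms in (6), with $\Lambda$ in place of $\Lambda_i$, are at most $C(1+K)$.*

*Proof.* Given $(X_t,X_{t'},J)$, independently draw $\omega_0,\omega_0'$ from the class posterior at $t$ and $\omega_1,\omega_1'$ from the class posterior at $t'$. Expanding the squares shows that $t|m^J_{t'}-m^J_t|^2$ is the conditional expectation of
$$\tfrac t2\big(|Y_1-Y_0|^2-|Y_1-Y_1'|^2\big)+\tfrac t2\big(|Y_0-Y_1|^2-|Y_0-Y_0'|^2\big).$$
By the Markov property, $(\omega_1,\omega_0)$, $(\omega_0,\omega_1)$ and $(\omega_0,\omega_0')$ are replica pairs at $t$. The pair $(\omega_1,\omega_1')$ is a replica pair at $t'$.

The center $c(\omega_1)$ cancels in the first bracket, and $c(\omega_0)$ cancels in the second. Replacing $t$ by $t'$ in front of $|Y_1-Y_1'|^2$ costs at most $Csd\le C\Lambda$ in $\|\cdot\|_\ell$. Conditional Jensen proves the first bound.

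For the second bound, take four independent draws from the class posterior at $t$. Then
$$2\langle Y_1-Y_2,Y_3-Y_4\rangle=\big(|Y_1-Y_4|^2-|Y_1-Y_3|^2\big)+\big(|Y_2-Y_3|^2-|Y_2-Y_4|^2\big).$$
The centers again cancel. The inner product has conditional second moment $4\|\Sigma^J_t\|_F^2$, so conditional Jensen applies once more. ∎

### 4.3 A stable denoiser gives concentrated slopes

*Proof of (6).* Define
$$K=\sup_{i\in\mathbb Z}\Big\|\frac{S_i-\bar S_i(Y)}{\Lambda_i}\Big\|_\ell .$$
We know that $K\le C/s<\infty$, and we will show that $K\le C$.

*Distances.* Fix $i$ and put $J=J_i$. By (4), $\lambda_{i\pm1}\le2\lambda_i$, so $\Lambda_{i-2},\Lambda_{i+3}\le C\Lambda_i$. Also
$$\big\|(\bar S_{i-2}-\bar S_{i+3})/\Lambda_i\big\|_\ell\le C.$$
This follows from (4) where $\lambda_i<d$, and from $\|\bar S_k\|_\ell\le Cd$ where $\lambda_i=d$. Thus (8) gives
$$\big\|(R-\bar S_{i-2}(Y))/\Lambda_i\big\|_\ell\le C(1+K)\qquad(t_i\le t\le t_{i+2}).$$
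By Lemma 4.3,
$$\text{both norms in (6) are at most }C(1+K). \tag{11}$$

*Passing to the class law.* Define $\imath^J$ and $S^J_i$ as before, with $\mu$ replaced by its conditional law on the class of $y$. Then $\imath^J(u)=\imath(u)+\log(\pi_{iJ}/\alpha_u)$, where $\alpha_u$ is the posterior probability of that class at level $u$. The prior cancels in a slope, and (7) gives $\|\log\alpha_u\|_\ell\le C\ell$. Hence
$$\|S_i^J-S_i\|_\ell\le C\ell/s\le Csd. \tag{12}$$

*The gradient of a slope.* Put $t=t_i$ and $t'=t_{i+1}$. Let $g_\tau(z)$ be the class denoiser at the observation $\tau Y+\sqrt\tau z$. Differentiation gives
$$\nabla_zS_i^J=\frac2s\Big(\sqrt{t'}\,\big(Y-g_{t'}(Z)\big)-\sqrt t\,\big(Y-g_t(Z)\big)\Big).$$
These two denoisers see the same $Z$, whereas (11) concerns observations along one Brownian path. To connect them, let $\tau=\sqrt{tt'}$ and
$$Z''=e^{-s/4}Z+\sqrt{1-e^{-s/2}}\,G,$$
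with $G$ an independent standard Gaussian. Then $(Y,Z,Z'')$ has the law of $(Y,Z_t,Z_\tau)$, and $(Y,Z'',Z)$ has the law of $(Y,Z_\tau,Z_{t'})$. Applying (11) twice, through the intermediate value $g_\tau(Z'')$, yields
$$\Big\|\frac{\sqrt t\,|g_{t'}(Z)-g_t(Z)|}{\sqrt{\Lambda_i}}\Big\|_\ell\le C\sqrt{1+K}.$$

The vector $\sqrt{t'}\,(Y-g_{t'}(Z))$ equals a conditional expectation of $Z$ minus $Z$, so its $\ell$-norm is at most $C\sqrt d$. Since $1-\sqrt{t/t'}\le s$ and $\Lambda_i\ge sd$, we obtain
$$\big\|\,|\nabla_zS^J_i|/\Lambda_i\big\|_\ell\le\frac{C\sqrt{1+K}}{s\sqrt{sd}}.$$

*Closing the estimate.* The Gaussian inequality of Pisier (1986) states that
$$\|f(Z)-\mathbb Ef(Z)\|_\ell\le C\sqrt\ell\,\big\|\,|\nabla f(Z)|\,\big\|_\ell$$
for smooth $f$. Apply it to $S_i^J$ conditionally on $Y$, which fixes $\Lambda_i$. Together with (10), (12) and (3), this gives
$$K\le C+C\sqrt{\frac{\ell}{s^3d}}\,\sqrt{1+K}\le C+C\sqrt{1+K}.$$
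Since $K$ is finite, $K\le C$. Now (11) proves (6). ∎

## 5 From Regular Classes to Sampling Guarantees

### 5.1 Comparison with a reference process

Let $Q$ be the joint law of the labels and final state when the sampler runs without its step limit. For each sampler, we construct a reference law $P$ with three properties:

- its final state has law $p_{t_n}$;
- its $i$th label has the law of $J_i$;
- $\mathrm{Hel}(P,Q)\le C\varepsilon$.

These properties suffice. Put $M=\sum_iM_i$. By (5) and $n\le N$, we have $\mathbb E_PM\le CN$ for either sampler. For $0\le f\le b$, the triangle inequality for square roots of densities gives
$$\mathbb E_Qf\le2\,\mathbb E_Pf+2b\,\mathrm{Hel}^2(P,Q).$$
Taking $f=\min\{M,N/\varepsilon^2\}$ shows that $\mathbb E_Qf\le CN$.

The actual sampler therefore takes at most $CN$ steps in expectation. It stops early with probability at most $C\varepsilon^2$, which adds at most $C\varepsilon$ to its Hellinger error. Each step uses at most three expert calls in conditional expectation. Each stage uses one router call and at most one further expert call.

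### 5.2 The corrected sampler

*Proof of Theorem 3.1.* The reference process starts from $p_{t_0}$. In each stage it draws a label from the exact router and follows (1) for that class. Bayes' rule gives
$$p_{t_i}(x)\,a_i(j\mid x)=\pi_{ij}\,p^{ij}_{t_i}(x).$$
By induction, the label and path within each stage have their true joint law.

Let $\widetilde Q$ use $\nu$, the learned routers, and exact solutions of the equations with drift $\tilde m$. Projection onto a ball is nonexpansive, so along a reference path
$$|\tilde m_t-m^J_t|\le|\hat m^J_t-m^J_t|+|\hat m^J_{t_i}-m^J_{t_i}|+\big(|m^J_t-m^J_{t_i}|-r\big)_+ .$$
By (6) and $\Lambda_i\le2d$, the last term has second moment at most $Cde^{-\ell}/t_i$. The drift $\tilde m$ is bounded given the start of the stage. Girsanov's theorem and the chain rule therefore give
$$\mathrm{KL}(P\|\widetilde Q)\le\varepsilon_{\rm init}^2+\varepsilon_{\rm route}^2+\tfrac32\varepsilon_{\rm net}^2+CHde^{-\ell}\le C\varepsilon^2 .$$

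Consider one step, of length $\Delta\le2st_i/M_i$. Subtract the constant drift at the center of the ball, and rescale to unit time. The remaining drift has squared norm at most $\Delta r^2\le1/(128\ell)$. Lemma A.1 simulates this step with KL error at most $e^{-\ell}$, uniformly in the starting state.

There are at most $C\ell Hd$ steps, so $\mathrm{KL}(\widetilde Q\|Q)\le C\ell Hde^{-\ell}\le C\varepsilon^2$. The Hellinger triangle inequality and Section 5.1 finish the proof. ∎

### 5.3 The DDPM sampler

*Proof of Theorem 3.3.* Put $\gamma=\varepsilon/\sqrt n$. Fix a stage and a class, and condition on that class until the last paragraph. Its steps run from $t$ to $(1+\rho)t$, where $\rho\le2\gamma/\Lambda\le1$.

*Interpolation.* We use the exact Gaussian channels of Anonymous (2027, Appendix D). Let $U=\sqrt t\,Y$. For $1\le c\le1+\rho$, put
$$O_c=cU+Z,\qquad \bar U_c=\mathbb E[U\mid O_c],\qquad \xi=U-\bar U_c,\qquad F_c=O_c+(1+\rho-c)\bar U_c .$$
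With $G$ an independent standard Gaussian, $\sqrt t\,(F_1+\sqrt\rho\,G)$ is the update (2) applied to a true input. The variable $\sqrt t\,(F_{1+\rho}+\sqrt\rho\,G)$ has the true next marginal.

The channel $O_c$ has SNR $\tau=tc^2\in[t_i,t_{i+2}]$. The matrix $\mathsf H=c^2\operatorname{Cov}(U\mid O_c)$ has the law of $\tau\Sigma^J_\tau$.

The logarithm of the unnormalized posterior weight of a point $v$ has $c$-derivative $\langle O_c-cv,\,v-U\rangle$. Differentiating $\bar U_c$ and then averaging $U$ given $O_c$ yields
$$\mathbb E[\partial_cF_c\mid O_c]=(1+\rho-c)\,w_c,\qquad w_c=\mathbb E[\xi\langle Z,\xi\rangle\mid O_c]=\mathbb E[\xi\,\mathfrak q\mid O_c].$$
Here $\mathfrak q=\langle Z,\xi\rangle-\operatorname{div}_Z\xi$. The last equality holds because $D_Z\xi=-\mathsf H/c$ is a function of $O_c$ and $\xi$ is conditionally centered.

Since $c\,\xi=\mathbb E[Z\mid O_c]-Z$, Gaussian moments control all these quantities. In particular, $\mathbb E|\xi|^2\le d$ and $\big\|\,\|\mathsf H\|_F\,\mathfrak q^2\big\|_2\le Cd^3$. Two Gaussian integrations by parts give
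$$\mathbb E\mathfrak q^2=\mathbb E|\xi|^2+\mathbb E\operatorname{tr}\big((D_Z\xi)^2\big)\le d+\mathbb E\|\mathsf H\|_F^2 .$$
Conditional Cauchy–Schwarz gives $|w_c|^2\le\|\mathsf H\|_F\,\mathbb E[\mathfrak q^2\mid O_c]$. Let $\theta_j(\tau)$ be the class-conditional probability that $\|\mathsf H\|_F>eC_0\Lambda$. Splitting on this event,
$$\mathbb E|w_c|^2\le\Gamma_j(\tau):=C\Lambda\big(d+\tau^2\,\mathbb E\|\Sigma^J_\tau\|_F^2\big)+Cd^3\sqrt{\theta_j(\tau)}. \tag{13}$$

*Transport.* The laws of $F_c$ solve the continuity equation with velocity $\mathbb E[\partial_cF_c\mid F_c]$. The $W_2$ distance between the endpoints is at most the integral of the $L^2$ norm of this velocity (Ambrosio et al., 2008, Theorem 8.3.1). Since $F_c$ is a function of $O_c$, Jensen and Cauchy–Schwarz give
$$\mathcal W^2:=W_2^2\big(\mathrm{Law}(F_1),\mathrm{Law}(F_{1+\rho})\big)\le\frac{\rho^3}3\int_t^{t(1+\rho)^2}\Gamma_j(\tau)\,\frac{d\tau}\tau . \tag{14}$$

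*The reference process.* A reference step computes $F_1$ from its input. It draws $F^*$ given $F_1$ from an optimal coupling in (14), and returns $\sqrt t\,(F^*+\sqrt\rho\,G)$. This step carries the true class marginal exactly to the next one. Starting from $p_{t_0}$ and using exact routers therefore gives the marginals required in Section 5.1.

By convexity and the Gaussian KL formula, the expected divergence from the reference step to the learned DDPM step is at most
$$\frac1{2\rho}\,\mathbb E\big|F^*-F_1+\rho\sqrt t\,(m^{ij}_t-\hat m^{ij}_t)\big|^2\le\frac{\mathcal W^2}\rho+\rho t\,e_{ij}(t)^2 .$$

*Accumulation.* Within a stage, the integration ranges in (14) overlap at most twice. By (1),
$$\int_{t_i}^{t_{i+2}}\mathbb E\|\Sigma_\tau^J\|_F^2\,d\tau=\mathbb E|m^J_{t_{i+2}}-m^J_{t_i}|^2 .$$
Now average over classes. Equation (6) and Jensen give $\sum_j\pi_{ij}\sqrt{\theta_j(\tau)}\le e^{-\ell/2}\le d^{-3}$. Using (13), (14), $\rho\le2\gamma/\Lambda$ and (6) again,
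$$\sum_j\pi_{ij}\sum_{\rm steps}\frac{\mathcal W^2}{\rho}\le C\gamma^2\Big(1+\mathbb E\,\frac{sd+t_i\,|m^J_{t_{i+2}}-m^J_{t_i}|^2}{\Lambda_i}\Big)\le C\gamma^2 .$$
Summing over stages, the chain rule gives
$$\mathrm{KL}(P\|Q)\le\varepsilon_{\rm init}^2+\varepsilon_{\rm route}^2+\varepsilon_{\rm net}^2+Cn\gamma^2\le C\varepsilon^2 .$$
Section 5.1 finishes the proof. ∎

## 6 Conclusion

Grouping examples by their loss curves allows a router to announce critical windows before they occur. With $\widetilde O(d^{1/3})$ experts, any data law with a finite second moment can be sampled in $\widetilde O(d^{2/3})$ calls. At the same score accuracy, a single network needs $\widetilde\Omega(d)$ calls in the worst case. Decentralization thus changes the complexity of diffusion sampling, and a polynomial gain remains when the update is plain DDPM.

## Appendix A. Simulating a Step with Small Drift

The following is a version of the parametrix corrector of Chen et al. (2026b) and Wang & Zhang (2026). We include a proof to fix the form that we use.

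**Lemma A.1.** *Let $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ be Borel, with $|b|\le\beta$ and $\beta^2\le1/(128\ell)$. Let $P_1$ be the time-one law of $dV=b(u,V)\,du+dW$, started at $0$. Using three evaluations of $b$ in expectation, one can sample a law $Q_1$ with $\mathrm{KL}(P_1\|Q_1)\le e^{-\ell}$.*

*Proof.* A trial draws $k\ge1$ with probability $2^{-k}$. It then draws $0<u_1<\dots<u_k<u_{k+1}=1$ with density
$$c_k^{-1}\prod_{j=1}^k(u_{j+1}-u_j)^{-1/2},\qquad c_k=\frac{\pi^{k/2}}{\Gamma(1+k/2)}\le2^k .$$
It samples an independent Brownian motion at these times and computes
$$\zeta_j=\frac{\langle b(u_j,W_{u_j}),\,W_{u_{j+1}}-W_{u_j}\rangle}{\sqrt{u_{j+1}-u_j}},\qquad w=1+2^kc_k\prod_{j=1}^k\bar\zeta_j,$$
where $\bar\zeta_j$ is $\zeta_j$ clipped to $[-\frac18,\frac18]$. Thus $w\in[\frac12,\frac32]$. The trial returns $W_1$ with probability $2w/3$, and is otherwise repeated.

Symmetry of the last increment gives $\mathbb Ew=1$. By Wald's identity, the expected number of evaluations is $\frac32\mathbb Ek=3$. The output has density $\hat f=\mathbb E[w\mid W_1]\ge\frac12$ with respect to $\mathcal N(0,I_d)$.

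By Girsanov's theorem, $P_1$ has density $f=\sum_{k\ge0}\mathbb E[I_k(1)\mid W_1]$, where
$$I_0=1,\qquad I_k(v)=\int_0^vI_{k-1}(u)\,\langle b(u,W_u),dW_u\rangle .$$
The series converges in $L^2$ because $\mathbb EI_k(1)^2\le\beta^{2k}/k!$. Let $\mathcal P$ be the heat semigroup. For bounded Borel $\varphi$, Itô's isometry gives
$$\mathbb E[\varphi(W_v)I_k(v)]=\int_0^v\mathbb E\big[I_{k-1}(u)\,\langle b(u,W_u),\nabla\mathcal P_{v-u}\varphi(W_u)\rangle\big]\,du .$$
Also $\nabla\mathcal P_{v-u}\varphi(W_u)=\mathbb E[\varphi(W_v)(W_v-W_u)\mid W_u]/(v-u)$. Iterating these two identities shows that, for each fixed $k$,
$$\mathbb E[I_k(1)\mid W_1]=c_k\,\mathbb E\Big[\prod_{j}\zeta_j\ \Big|\ W_1\Big].$$

Given the past, each $\zeta_j$ is a centered Gaussian with variance at most $\beta^2$. Its clipping error has conditional second moment at most $\beta^2e^{-1/(128\beta^2)}\le\beta^2e^{-\ell}$. Replacing one factor at a time gives
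$$\|f-\hat f\|_2\le\sum_{k\ge1}k\,(2\beta)^ke^{-\ell/2}\le\tfrac12e^{-\ell/2}.$$
Hence $\mathrm{KL}(P_1\|Q_1)\le\chi^2(P_1\|Q_1)\le2\|f-\hat f\|_2^2\le e^{-\ell}$. ∎

## Appendix B. Labels on Noised Data

Here we assume only $s\le1$ and $s^2d\ge\ell$. The following comparison replaces Section 4.3.

**Lemma B.1.** *Let $Z,Z'$ be jointly Gaussian standard vectors, independent of $Y$, with $\mathbb EZZ'^\top=\varrho I_d$ and $e^{-s}\le\varrho\le1$. Then $S_{k+3}(Y,Z')\preceq S_{k-2}(Y,Z)$ for every $k$.*

*Proof.* Realize $(Z,Z')$ as $(Z_t,Z_{t'})$, with $t=t_k$ and $t'=t/\varrho^2\le t_{k+2}$. Put
$$\Xi=S_{k+3}(Y,Z')-S_{k-2}(Y,Z).$$
Fix $x>0$ and use the bad event itself as a label: $J=\mathbf 1\{\Xi>x\}$. Let $R$ be the distance of Lemma 4.2 at $t$ with $\mathcal G=\sigma(X_t)$. Let $R'$ be the distance at $t'$ with $\mathcal G=\sigma(X_t,X_{t'})$.

The law of total variance gives $\mathbb E[JR]\ge\varrho^2\,\mathbb E[JR']$. Using (8) with exponent $2\ell$ and Hölder's inequality,
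$$\begin{aligned}x\,\mathbb P(\Xi>x)&\le\mathbb E\Big[J\Big\{\big(S_{k+3}(Y,Z')-R'\big)_++(1-\varrho^2)R'+\big(R-S_{k-2}(Y,Z)\big)_+\Big\}\Big]\\&\le Csd\;\mathbb P(\Xi>x)^{1-1/(2\ell)} .\end{aligned}$$
Thus $\mathbb P(\Xi>x)\le(Csd/x)^{2\ell}$. Integrating this tail gives $\|\Xi_+\|_\ell\le Csd$. ∎

*Proof of Theorem 3.4.* For stage $i$, put $T=t_{i+2}$ and $\omega=(Y,X_T)$. Replace (4) by
$$\lambda_i=\min\big\{d,\ \ sd+|S_{i-7}(Y,Z_T)-S_{i+8}(Y,Z_T)|\big\},$$
and round as before. Equation (9) proves (5).

For $t\in[t_i,t_{i+1}]$, the correlation of $Z_t$ and $Z_T$ is at least $e^{-s}$. By (8) and Lemma B.1, the distance $R$ of a replica pair at $t$ satisfies
$$S_{i+8}(Y,Z_T)\preceq S_{i+3}(Y,Z_t)\preceq R\preceq S_{i-2}(Y,Z_t)\preceq S_{i-7}(Y,Z_T).$$
Lemma 4.3, with $c(\omega)=S_{i-7}(Y,Z_T)$, gives the first bound in (6) on this stage.

Given $\omega$, the path $(X_t)_{t\le T}$ is a Brownian bridge ending at $X_T$. Given $J_i=j$, it is therefore a diffusion with drift
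$$b^j_t(x)=\frac xt+\nabla\log p_t^{ij}(x)=\frac{\mathbb E[X_T-x\mid X_t=x,\,J_i=j]}{T-t}.$$
Write $X_T-X_t=(T-t)Y+\sqrt{T-t}\,G$, where $G$ is standard Gaussian and independent of $X_t$. Then
$$b^J_t-m^J_t=\frac{\mathbb E[G\mid X_t,J_i]}{\sqrt{T-t}} .$$

Given $(X_t,J_i)$, the law of $G$ has density at most $1/\alpha$ relative to the standard Gaussian, with $\alpha$ as in (7). Its mean therefore has squared norm at most $2\log(1/\alpha)$. Since $T-t\ge st$,
$$\big\|\,t\,|b^J_t-m^J_t|^2\big\|_\ell\le C\ell/s\le Csd .$$
So the first bound in (6) also holds for $b^J$, after enlarging $C_0$. Sections 5.1 and 5.2 use only this bound, (5) and the class diffusion, and they apply without change. ∎

## Appendix C. Relation to Prior Work and Scope of the Guarantees

**Borrowed ingredients.**

- The interpolation and Gaussian divergence identity in Section 5.3 come from Anonymous (2027). We measure the resulting defect in $W_2$, so that (6) can act on it.
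- Converting a transport error into KL through injected noise follows Altschuler & Chewi (2024) and Jain & Zhang (2025).
- Appendix A follows Chen et al. (2026b) and Wang & Zhang (2026). The underlying parametrix representation is treated by Bally & Kohatsu-Higa (2015).
- Identity (10) is the pointwise I-MMSE relation of Kong et al. (2023).
- Deriving overlap concentration from convexity of a free energy and exchangeability of posterior samples is standard in Bayesian inference (Barbier & Macris, 2019). Sharp Gaussian decoding thresholds were proved by Tillich & Zémor (2004).

The new ingredients are the loss-curve partition, the self-bounding argument that makes it work for an arbitrary law, and the use of routing to choose step sizes in advance.

**The model.** The partition changes between stages, and the label is held fixed within each stage. Anonymous (2027) instead uses one partition, one common grid and a new label at every step. Our theorems do not improve the bound for that exact procedure.

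**Learning assumptions.** All errors are population quantities, and we give no training or sample-size guarantee. The routing budget is a sum over stages. Each router, which has $O(\log d)$ classes, therefore needs excess cross-entropy $O(\varepsilon^2/n)$ on average. The labels (4) depend on the data law and are assigned before the experts are trained. The cost of computing them is not counted in the sampling complexity.

**Optimality.** The monolithic lower bound in Corollary 3.2 is due to Chen et al. (2026b). We prove no lower bound for staged models. Labels on noised data are a stronger resource than partitions of the clean data, which is why the separation is stated for the latter. Whether $d^{2/3}$ is the best possible count for clean-data partitions remains open.
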